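\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Chi}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}

\title{Non-parametric estimation in a regression model with impulse noise.\\
The exact order of the remainder in oracle inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model selection procedure of Konev and Pergamenshchikov for a
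periodic function observed during $n$ periods. The noise is the sum of a
Brownian motion and a compound Poisson process, with unit variance and a
bounded fourth moment of the jump measure. The procedure chooses among $\nu$
weighted least squares estimates, each based on at most $n$ Fourier
coefficients of arbitrary frequencies. Its known oracle inequality has a
remainder of order $\nu/(\rho n)$, where $\rho$ is the penalty parameter.
We prove that, for large $\nu$ and $\rho\le1/4$, the best remainder of the
form $\Psi/n$, with $\Psi$ independent of $n$, has
$$
\Psi\asymp\frac1\rho\left(\Big(\frac{\ln\nu}{\ln\ln\nu}\Big)^3
+\min\Big\{\sqrt\nu,\ \frac{\ln\nu}{\rho^2|\ln\rho|}\Big\}\right).
$$
The lower bound holds for every penalty that is symmetric in the weights.
We also find the exact order for each given $n\ge\rho^{-4}\ln^3\nu$.
\end{abstract}

\noindent{\sl Keywords}: Non-parametric regression; Model selection; Sharp
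oracle inequality; Lower bound; Compound Poisson noise.

\medskip
\noindent{\sl AMS Subject Classifications}: Primary: 62G08; Secondary: 62G05, 60E15

\section{Introduction}

Suppose that one observes the process
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\dd\xi_t,\qquad 0\le t\le n,
\end{equation}
where $n$ is an integer and the unknown $1$-periodic function $S$ is square
integrable over a period. The noise is
\begin{equation}\label{noise}
\xi_t=\varrho_1w_t+\varrho_2\sum_{k=1}^{N_t}Y_k .
\end{equation}
Here $w$ is a standard Brownian motion, $N$ is a Poisson process of intensity
$\lambda$, and the $Y_k$ are i.i.d.\ with $\E Y_1=0$ and $\E Y_1^2=1$. All
three are independent. Let $\Pi(\dd y)=\lambda\Pb(\varrho_2Y_1\in\dd y)$,
$y\ne0$, be the jump measure, and write $\Pi(f)=\int f\,\dd\Pi$. We fix
$\varkappa\ge1$ and denote by $\cQ$ the class of the distributions $Q$ of the
processes \eqref{noise} for which
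\begin{equation}\label{class}
\sigma:=\varrho_1^2+\Pi(y^2)=1,\qquad \Pi(y^4)\le\varkappa .
\end{equation}
The first condition only fixes the scale. The risk of an estimate $\wh S$ is
$$
\cR(\wh S,S)=\E\|\wh S-S\|^2,\qquad \|f\|^2=\int_0^1f^2(t)\,\dd t .
$$

Selecting an estimate by an unbiased estimate of its risk goes back to Mallows
\cite{Ma}. For gaussian noise, oracle inequalities with a leading constant
close to one were proved by Kneip \cite{Kn} and by Cavalier, Golubev, Picard
and Tsybakov \cite{CGPT}. With such noise the price of choosing among $\nu$
estimates is logarithmic in $\nu$; see also Birg\'e and Massart \cite{BM}.
Baraud \cite{Ba} treated fixed design regression with finitely many error
moments, at the cost of admitting far fewer models.

Konev and Pergamenshchikov \cite{KP}, building on Galtchouk and
Pergamenshchikov \cite{GP}, obtained a sharp oracle inequality for the model
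\eqref{model} with a semimartingale noise. The process \eqref{noise} is their
main example. Their remainder is of order $\nu/(\rho n)$, where $\rho$
controls the penalty and the distance of the leading constant from one. The
method was later extended to dependent noises \cite{KP2} and to general L\'evy
noises \cite{BCP,PPP}. The remainders in \cite[Theorem 5.1]{BCP} and
\cite[Theorem 4.1]{PPP} are still linear in $\nu$. Lower bounds for empirical
risk minimization under power tails were given, in another setting, by
Mitchell and van de Geer \cite{MG}. We know of no lower bound for the
remainder of the procedure of \cite{KP}.

In this paper we find the order of that remainder over the class $\cQ$,
jointly in $\nu$ and $\rho$, for large $\nu$ and $\rho\le1/4$. If the bound is
to hold for all $n$, the factor $\nu$ can always be replaced by $\sqrt\nu$,
and this is optimal when $\rho\le\nu^{-1/4}$. For fixed $\rho$ the optimal
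factor is $(\ln\nu/\ln\ln\nu)^3$. So four moments suffice for a
polylogarithmic remainder, but the gaussian order $\ln\nu$ is not attained.

The lower bound comes from two different effects. First, by Dirichlet's
approximation theorem, the large jumps are nearly in phase with all the first
harmonics of some integer frequency. The procedure mistakes them for a signal.
Second, a family of weights can encode the positions and signs of a few jumps.
The procedure then shrinks the coefficients that these jumps have already
pushed towards zero.

The upper bound needs maximal inequalities for quadratic and linear forms in
the Fourier coefficients of the noise. General inequalities for double sums
and double Poisson integrals are given in \cite{GLZ,HRB,AK}. We prove the
bounds we need directly, because the logarithmic denominators matter here.
Such denominators are classical for sums of independent variables
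\cite{JSZ,La}. Basu and Kuchibhotla \cite{BK} and Chang \cite{Ch} obtained
them for maxima of heavy-tailed linear statistics, by a truncation similar to
the one in Lemma~\ref{L:quad}. We also use decoupling \cite{PG}, Tropp's
inequality for random matrices \cite{Tr}, and the idea of putting the observed
quadratic variation into an exponential bound (see \cite{DZ}).

Section~\ref{sec:Mo} recalls the procedure and states the results, which are
proved in Section~\ref{sec:Pr}. The Appendix contains the probabilistic lemmas.

\section{Model selection}\label{sec:Mo}

We use the trigonometric basis
$$
\phi_1=1,\qquad \phi_{2l}(t)=\sqrt2\cos(2\pi lt),\qquad
\phi_{2l+1}(t)=\sqrt2\sin(2\pi lt),\qquad l\ge1 .
$$
The coefficients $\theta_j=\int_0^1S\phi_j\,\dd t$ are estimated by
$$
\wh\theta_j=\frac1n\int_0^n\phi_j\,\dd y=\theta_j+\frac{\zeta_j}{\sqrt n},
\qquad \zeta_j=\frac{I(\phi_j)}{\sqrt n},\qquad I(f)=\int_0^nf\,\dd\xi .
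$$
The variables $\zeta_j$ are centred and orthonormal. For a sequence $x$ we put
$|x|^2=\sum_jx_j^2$ and denote by $\#(x)$ the number of its non-zero terms.
As in \cite{KP}, a weight sequence is any $\gamma$ with
\begin{equation}\label{weights}
0\le\gamma_j\le1,\qquad 0<\#(\gamma)\le n,
\end{equation}
and $\wh S_\gamma=\sum_j\gamma_j\wh\theta_j\phi_j$. Given a finite set $\Gamma$
of weight sequences, the procedure of \cite{KP} is $\wh S_*=\wh S_{\wh\gamma}$,
where $\wh\gamma$ is any minimizer over $\Gamma$ of
\begin{equation}\label{cost}
J_n(\gamma)=\sum_j(\gamma_j^2-2\gamma_j)\,\wh\theta_j^{\,2}
+\frac{\wh\sigma_n}{n}\Big(2\sum_j\gamma_j+\rho|\gamma|^2\Big).
\end{equation}
We take $\wh\sigma_n=\sigma=1$, except in Subsection~\ref{subsec:Si}.

The oracle inequality of \cite{KP} has the form
\begin{equation}\label{oracle}
\cR(\wh S_*,S)\le K_\rho\min_{\gamma\in\Gamma}\cR(\wh S_\gamma,S)+\frac{\Psi}{n},
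\qquad K_\rho=\frac{1+3\rho-2\rho^2}{1-3\rho}.
\end{equation}
We assume throughout that $0<\rho\le1/4$. Then $1+2\rho\le K_\rho\le1+24\rho$,
and this is all we use about $K_\rho$. Let $\Psi_n(Q,\nu,\rho)$ be the least
$\Psi$ for which \eqref{oracle} holds for all $S$ and all $\Gamma$ with at
most $\nu$ elements. Put
$$
\Psi_n^*(\nu,\rho)=\sup_{Q\in\cQ}\Psi_n(Q,\nu,\rho),\qquad
\Psi^*(\nu,\rho)=\sup_{n\ge1}\Psi^*_n(\nu,\rho).
$$
Theorem 2.1 of \cite{KP}, together with the proof of Theorem 2.2 there, gives
$\Psi^*(\nu,\rho)\le C\nu/\rho$.

Unless stated otherwise, the positive constants $c$, $C$, $\nu_0$ and the
constants implied by $\asymp$ depend only on $\varkappa$. We set
$$
\ell_\nu=\frac{\ln\nu}{\ln\ln\nu},\qquad
\Theta(\nu,\rho)=\min\Big\{\sqrt\nu,\ \frac{\ln\nu}{\rho^2|\ln\rho|}\Big\}.
$$

\begin{theorem}\label{T1}
For all $\nu\ge\nu_0$ and $0<\rho\le1/4$,
\begin{equation}\label{main}
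\Psi^*(\nu,\rho)\asymp\frac{\ell_\nu^{\,3}+\Theta(\nu,\rho)}{\rho}.
\end{equation}
\end{theorem}

In particular, $\sup_{\rho\le1/4}\rho\,\Psi^*(\nu,\rho)\asymp\sqrt\nu$, while
$\Psi^*(\nu,\rho)$ is of order $\ell_\nu^{\,3}$ for fixed $\rho$. The next
result shows what happens when the observation time is long.

\begin{theorem}\label{T2}
For all $\nu\ge\nu_0$, $0<\rho\le1/4$ and $n\ge\rho^{-4}\ln^3\nu$,
$$
\Psi_n^*(\nu,\rho)\asymp\frac1\rho
\left(\ln\nu+\Big(\frac{\ln\nu}{\ln n}\Big)^3\right).
$$
\end{theorem}

The least favourable noise in these theorems depends on the parameters. For
one fixed noise we have the following result.

\begin{theorem}\label{T3}
Fix $Q\in\cQ$ and $0<\rho\le1/4$. Then, for $\nu\ge\nu_0$ and with all
constants depending on $Q$ and $\rho$:

{\rm(i)} if $\Pi\ne0$, then $\sup_n\Psi_n(Q,\nu,\rho)\ge c\,\ell_\nu^{\,2}$;

{\rm(ii)} if $\Pi(\{|y|>a\})\asymp a^{-\alpha}$ for $a\ge1$, with some
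$\alpha>4$, then
$$
\sup_n\Psi_n(Q,\nu,\rho)\asymp\ell_\nu^{\,2+2/(\alpha-2)} .
$$
\end{theorem}

Thus the gaussian order $\ln\nu$ fails for every noise in $\cQ$ that has
jumps. The exponent in (ii) tends to $3$ as $\alpha\downarrow4$.

\subsection{Unknown $\sigma$ and other penalties}\label{subsec:Si}

We call a penalty $\mathrm{pen}(\gamma)$ symmetric if it does not change when
the terms of $\gamma$ are permuted. It may depend on the observations. The
last term in \eqref{cost} is symmetric for every estimate $\wh\sigma_n$, and
so is any function of the dimension $\#(\gamma)$.

\begin{proposition}\label{P1}
{\rm(i)} For an arbitrary estimate $\wh\sigma_n$ in \eqref{cost}, the upper
bounds of Theorems \ref{T1}--\ref{T3} hold after $C\mu\,\E|\wh\sigma_n-1|$ is
added to $\Psi$, where $\mu=\max_{\gamma\in\Gamma}\#(\gamma)$.

{\rm(ii)} Let $\nu\ge\nu_0$ and $0<\rho\le1/4$. There exist $n$, $Q\in\cQ$,
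$S$ and a set $\Gamma$ of at most $\nu$ weight sequences such that
$$
\cR(\wh S_{\wh\gamma},S)\ge(1+24\rho)\min_{\gamma\in\Gamma}\cR(\wh S_\gamma,S)
+c\,\frac{\ell_\nu^{\,3}+\Theta(\nu,\rho)}{\rho n}
$$
whenever $\wh\gamma$ minimizes
$\sum_j(\gamma_j^2-2\gamma_j)\wh\theta_j^{\,2}+\mathrm{pen}(\gamma)$ over
$\Gamma$ with a symmetric penalty. If $\rho\le1/\ln\nu$, the weights can be
taken to vanish for $j>n$.
\end{proposition}

\begin{remark}
Our lower bounds concern penalized least squares selection, not all
estimators. In continuous time the jumps are observable, and an estimator may
remove them first, as is done with the large jumps in \cite{BCP}.
\end{remark}

\subsection{The size of the family of weights}

In \cite[Theorem 2.6]{KP} the family $\Gamma$ is chosen so that
$\nu=o(n^\delta)$ for every $\delta>0$. This makes $\Psi$ grow more slowly
than any power of $n$. The exact condition for this property involves
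$\ln\nu$ in place of $\nu$.

\begin{corollary}\label{C1}
Let $0<\rho_n\le1/4$ and $n^\delta\rho_n\to\infty$ for every $\delta>0$. Then
$\Psi_n^*(\nu_n,\rho_n)=o(n^\delta)$ for every $\delta>0$ if and only if
$\ln\nu_n=o(n^\delta)$ for every $\delta>0$.
\end{corollary}

\begin{remark}
The examples that give the powers of $\ell_\nu$ and of $\ln\nu/\ln n$ use
frequencies up to $n\nu$, as \eqref{weights} permits. In \cite{BCP,PPP} the
weights vanish for $j>n$. Our upper bounds apply to $\wh S_*$ with such
weights, and by Proposition~\ref{P1} the order \eqref{main} remains exact for
them when $\rho\le1/\ln\nu$. We do not determine the order in this subclass
for larger $\rho$.
\end{remark}

\section{Proofs}\label{sec:Pr}

Operations on sequences are understood term by term. We put
$$
p=2\lceil\ln\nu\rceil,\qquad m=1+\frac{p}{\ln(n+p)},\qquad
B(x)=\sum_jx_j(\zeta_j^2-1).
$$
Note that $m\le C\ell_\nu$. With $\vartheta=\sqrt n\,\theta$, the normalized
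risk of $\wh S_\gamma$ is
$$
r(\gamma):=n\cR(\wh S_\gamma,S)=|(1-\gamma)\vartheta|^2+|\gamma|^2 .
$$
Substituting $\sqrt n\,\wh\theta=\vartheta+\zeta$, we obtain
\begin{align}
n\|\wh S_\gamma-S\|^2&=r(\gamma)-2\langle\gamma(1-\gamma)\vartheta,\zeta\rangle
+B(\gamma^2),\label{loss}\\
nJ_n(\gamma)+|\vartheta|^2&=r(\gamma)+\rho|\gamma|^2
+2\langle(\gamma^2-2\gamma)\vartheta,\zeta\rangle-B(2\gamma-\gamma^2).\label{crit}
\end{align}
For $b\ge1$ we denote by $Q_b\in\cQ$ the noise \eqref{noise} with
$$
\Pb(Y_1=\pm1)=1/2,\qquad\lambda=1/b,\qquad\varrho_2=b^{1/4},
\qquad\varrho_1^2=1-b^{-1/2}.
$$

\subsection{Proof of Theorem \ref{T1}}

\noindent{\bf Upper bound.}
Let $\gamma^0$ minimize $r$ over $\Gamma$, and put $r_0=r(\gamma^0)$. We have
to control the linear forms $\langle u,\zeta\rangle$ with
$$
u=\gamma(1-\gamma)\vartheta\qquad\text{or}\qquad
u=\big((1-\gamma)^2-(1-\gamma^0)^2\big)\vartheta,\qquad\gamma\in\Gamma .
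$$
The main observation is that all these sequences have a common factor of small
norm.

Put $e_j=(1-\gamma_j)|\vartheta_j|$ and $e^0_j=(1-\gamma_j^0)|\vartheta_j|$.
Writing $1=\gamma^0+(1-\gamma^0)$, we see that
$\gamma e\le\gamma^0e+\gamma e^0$. In both cases
$|u_j|\le(\gamma_j+\gamma_j^0)(e_j+e_j^0)$, and therefore
$$
|u_j|\le2\gamma^0_j(e_j+e^0_j)+2\gamma_je^0_j .
$$
Define
$$
\tau^2=\max(1,r_0/n),\qquad d_j=\max\big\{\gamma_j^0,\ \min(1,e^0_j/\tau)\big\}.
$$
The sequence $d$ does not depend on $\gamma$, and
\begin{equation}\label{d}
0\le d_j\le1,\qquad |d|^2\le2\min(r_0,n).
\end{equation}
Since $e_j^0\le d_j(e^0_j+\tau)$, we have
$|u_j|\le2d_j(e_j+2e_j^0+\tau\gamma_j)$. Moreover,
$\tau^2|\gamma|^2\le|\gamma|^2+r_0$, because $|\gamma|^2\le n$. Hence $u=dv$,
where $v$ has finite support and
$$
|v|^2\le60\,(r(\gamma)+r_0).
$$

Let $0<\ve\le1/4$. We apply Lemma~\ref{L:lin} to these sequences $v$. We apply
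Lemma~\ref{L:quad} to the sequences $\gamma^2$ and $2\gamma-\gamma^2$, using
$W(\sqrt\Lambda|x|+\Lambda)\le\ve|x|^2+(W^2/\ve+W)\Lambda$. This gives a random
variable $Z\ge0$ such that, for all $\gamma\in\Gamma$ and both choices of $u$,
$$
|\langle u,\zeta\rangle|+|B(\gamma^2)|+|B(2\gamma-\gamma^2)|
\le C\ve\,(r(\gamma)+r_0)+Z,
$$
and $\E Z\le C\ve r_0+C(\Lambda+\Delta)/\ve$. Here $\Lambda$ is as in
Lemma~\ref{L:quad}, and $\Delta$ is any of the three quantities \eqref{Delta}.

By \eqref{crit}, the inequality $J_n(\wh\gamma)\le J_n(\gamma^0)$ implies
$$
r(\wh\gamma)\le(1+\rho)r_0+C\ve\,(r(\wh\gamma)+r_0)+CZ .
$$
By \eqref{loss},
$$
n\|\wh S_*-S\|^2\le r(\wh\gamma)+C\ve\,(r(\wh\gamma)+r_0)+CZ .
$$
For all sufficiently small $\ve$ it follows that
\begin{equation}\label{upper}
n\cR(\wh S_*,S)\le(1+\rho+C\ve)\,r_0+C\,\frac{\Lambda+\Delta}{\ve}.
\end{equation}
Take $\ve=c\rho$ with a small $c$, and take $\alpha=4$ in Lemma~\ref{L:quad}.
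Then $\Lambda=p+m^3\le C\ell_\nu^{\,3}$. Since $p^{8/3}\le C\ell_\nu^{\,3}$, we
also have $\min(\Delta_1,\Delta_3)\le C(\ell_\nu^{\,3}+\Theta)$, where
$\Theta=\Theta(\nu,\rho)$. This proves the upper bound.

\medskip
\noindent{\bf First example.}
Let $S=0$ and $\Gamma=\{\Chi_{A_q}:1\le q\le\nu\}$, where
\begin{equation}\label{comb}
A_q=\{2lq:\ 1\le l\le n\}.
\end{equation}
Thus $\wh S_\gamma$ is the projection estimate on the cosines of the
frequencies $q,2q,\dots,nq$. Its normalized risk is $n$. Put
$B_q=B(\Chi_{A_q})$. The procedure maximizes $B_q$, and its normalized loss is
$n+\max_qB_q$. Under the conditions of Lemma~\ref{L:align},
$$
n\cR(\wh S_*,0)=n+\E\big(\max_qB_q-B_1\big)\ge n+G/50 .
$$
Consequently, under these conditions,
\begin{equation}\label{low1}
n\cR(\wh S_*,0)\ge(1+24\rho)n+G/100\qquad\text{if}\quad 2400\rho n\le G .
\end{equation}

\medskip
\noindent{\bf Second example.}
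Let $b,k\ge1$ and $n\ge5$ be integers with $kb\le n$ and $(2b+1)^k\le\nu$.
The noise is $Q_b$. Put
$$
h=[(n-1)/2],\qquad \cJ=\{2,\dots,2h+1\},\qquad \vartheta=\Chi_\cJ .
$$
The weights will have the form $\Chi_\cJ-\frac12\Chi_A$, where $A$ contains
exactly one index from each pair $\{2l,2l+1\}$, $1\le l\le h$. All of them have
the normalized risk $3h/2\le n$.

Divide $[0,1)$ into $n$ cells of length $1/n$, and form $k$ disjoint groups of
$b$ cells. We say that a jump falls into a cell if the fractional part of its
time belongs to that cell. The numbers of jumps falling into the groups are
independent Poisson variables with mean one. If exactly one jump falls into
the $i$th group, let $\omega_i$ record its cell and its sign. Otherwise put
$\omega_i=0$. The vector $\omega=(\omega_1,\dots,\omega_k)$ takes at most
$\nu$ values.

For each value of $\omega$, let $A(\omega)$ contain, from each pair, an index
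$j$ with the smaller conditional mean $\E(\zeta_j\mid\omega)$. Let $\Gamma$ be
the non-random set of the corresponding weight sequences.

Put $X=\vartheta+\zeta$. Within $\Gamma$, the procedure selects a set $\wh A$
that minimizes $\sum_{j\in A}X_j^2$. Its normalized loss is
$$
\sum_{j\in\cJ}\zeta_j^2+\frac h2-\frac12\sum_{j\in\wh A}\zeta_j^2
-\frac14\sum_{j\in\wh A}X_j^2 .
$$
Replacing $\wh A$ by $A(\omega)$ in the last sum can only decrease this
expression. Hence
\begin{equation}\label{ex2}
n\cR(\wh S_*,S)\ge\frac{3h}2-\frac12\,\E\sum_{j\in A(\omega)}\zeta_j
-\frac34\,\E\max_A|B(\Chi_A)|,
\end{equation}
where the maximum is over the sets used in $\Gamma$.

We have $\phi_{2l}-\phi_{2l+1}=2\chi_l$ with $\chi_l(t)=\cos(2\pi lt+\pi/4)$.
By the symmetry of the jumps,
$$
\E(I(\chi_l)\mid\omega)=b^{1/4}\sum_{i=1}^k\eta_{il}.
$$
Here $\eta_{il}=0$ if $\omega_i=0$. Otherwise $\eta_{il}$ is the recorded sign
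times the average of $\chi_l$ over the recorded cell. The identity
$2\min(x,y)=x+y-|x-y|$ gives
$$
-\E\sum_{j\in A(\omega)}\zeta_j
=\frac{b^{1/4}}{\sqrt n}\sum_{l=1}^h\E\Big|\sum_{i=1}^k\eta_{il}\Big| .
$$
For fixed $l$ the variables $\eta_{il}$ are independent, symmetric and bounded
by one. So their sum has variance $v_l\le k$ and fourth moment at most
$3v_l^2+v_l\le4kv_l$. By H\"older's inequality, its mean absolute value is at
least $v_l/(2\sqrt k)$.

The average of $\chi_l$ over a cell equals its value at the centre multiplied
by $\sin(\pi l/n)/(\pi l/n)\ge2/\pi$. Moreover, for all $t$,
$$
\chi_l^2(t)+\chi_{2l}^2(t)=1-\tfrac12\big(\sin4\pi lt+\sin8\pi lt\big)\ge c>0 .
$$
Thus $\sum_{l\le h}\chi_l^2(t)\ge cn$. Since $\Pb(\omega_i\ne0)=e^{-1}$, it
follows that $\sum_lv_l\ge ckn$. We bound the last term of \eqref{ex2} by
Lemma~\ref{L:quad}. With $D=k\sqrt b$ and some absolute $0<c_1\le1$, we obtain
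\begin{equation}\label{low2}
n\cR(\wh S_*,S)\ge\frac{3h}2+c_1\sqrt{nD}
-C\Big(\sqrt{n\ell_\nu^{\,3}}+\ell_\nu^{\,3}\Big).
\end{equation}

\medskip
\noindent{\bf Lower bound.}
We choose a large constant $C_1$ first and $\nu_0$ afterwards.

Suppose that $\Theta>C_1\ell_\nu^{\,3}$. Then
$\rho^{-2}\ge C_1\ell_\nu^{\,3}/\ln\nu$, so $T:=(c_1/96\rho)^2\ge3$. In the
second example take
$$
b=\Big[\min\Big(T^2,\frac{\nu-1}2\Big)\Big],\qquad
k=\Big[\frac{\ln\nu}{\ln(2b+1)}\Big],\qquad n=[TD].
$$
Then $k\ge1$ and $n\ge kb\ge\max(5,D)$. If $T^2\ge(\nu-1)/2$, we have
$D\ge c\sqrt\nu$. Otherwise $D\ge c\rho^{-2}\ln\nu/|\ln\rho|$. So
$D\ge c\Theta\ge cC_1\ell_\nu^{\,3}$, with $c$ independent of $C_1$. For large
$C_1$, the subtracted term in \eqref{low2} is at most $c_1\sqrt{nD}/2$. Also,
$24\rho n\le c_1\sqrt{nD}/4$ by the choice of $T$. Therefore
$$
n\cR(\wh S_*,S)-(1+24\rho)\frac{3h}2\ge\frac{c_1}4\sqrt{nD}
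\ge\frac{c\,\Theta}{\rho},
$$
which is the required bound in this case.

Now suppose that $\Theta\le C_1\ell_\nu^{\,3}$. Then $\Theta<\sqrt\nu$, so that
$\Theta\ge\rho^{-1}\ln\nu$ and $1/\rho\le C_1\ln^2\nu$. In the first example
take the noise $Q_b$ and
$$
k=\frac{\ell_\nu}{20},\qquad n=\Big[\frac{k^3}{2(2400\rho)^2}\Big],\qquad
b=\frac{n}{2k},\qquad a=b^{1/4}.
$$
For large $\nu$ we have $b\ge1$ and $6n\le\ln^{10}\nu$, that is,
$(6n)^{2k}\le\nu$. Furthermore, $n\Pi(\{a\})=k$ and
$$
G=k^2a^2=\sqrt{nk^3/2}\ge\max\big(C_0\sqrt n,\ 2400\rho n\big),
$$
where $C_0$ is the constant of Lemma~\ref{L:align}. So \eqref{low1} applies.
Since $G\asymp\ell_\nu^{\,3}/\rho$, the theorem is proved. \qed

\subsection{Proof of Theorem \ref{T2}}

For the upper bound we use \eqref{upper} with $\ve=c\rho$, $\alpha=4$ and
$\Delta=\Delta_2$. If $n\ge\rho^{-4}\ln^3\nu$ and $\nu$ is large, then
$n\ge p^2\ve^{-4}$. Hence $\Delta_2/\ve\le p/\ve+\ve r_0$. It remains to note
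that $p+m^3\le C(\ln\nu+(\ln\nu/\ln n)^3)$.

We turn to the lower bound. Let $A_1,\dots,A_{\nu-1}$ be sets of $n$ indices
each, and put $B_q=B(\Chi_{A_q})$. We claim that if $0<G\le\rho n$ and the
event
$$
\Omega=\Big\{\max_{q<\nu}B_q\ge G/20,\ \ |B_1|\le G/100\Big\}
$$
has probability at least $1/2$, then
\begin{equation}\label{low3}
\Psi_n(Q,\nu,\rho)\ge\frac{c\,G^2}{\rho n}.
\end{equation}
To see this, put
$$
\eta=\frac{192\rho}{1+192\rho}\ge\rho,\qquad g=\frac{G}{100\eta n}<1,\qquad
g_0^2=(1-\eta)g^2 .
$$
Let $S=0$, and let $\Gamma$ consist of $g_0\Chi_{A_1}$ and of the sequences
$g\Chi_{A_q}$, $q<\nu$. The least normalized risk is $g_0^2n$. By \eqref{crit},
$$
nJ_n(g\Chi_{A_q})=(1+\rho)g^2n-(2g-g^2)B_q,
$$
and the same formula holds with $g_0$. On $\Omega$ we get
$$
nJ_n(g_0\Chi_{A_1})-\min_qnJ_n(g\Chi_{A_q})
\ge-2\eta g^2n-\frac{2gG}{100}+\frac{gG}{20}=\frac{gG}{100}>0,
$$
so $g_0\Chi_{A_1}$ is not selected there.

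Whenever some $g\Chi_{A_q}$ is selected, $q$ maximizes $B_q$, and the
normalized loss is at least $g^2(n+B_1)$. In the remaining case it equals
$g_0^2(n+B_1)$. Since $n+B_1\ge0$ always and $n+B_1\ge n/2$ on $\Omega$,
$$
n\cR(\wh S_*,0)\ge g_0^2n+\eta g^2n/4 .
$$
On the other hand, $24\rho g_0^2n=\eta g^2n/8$. Hence
$\Psi_n\ge\eta g^2n/8$, which is \eqref{low3}.

We apply the claim twice. First let $\xi=w$, and let the sets $A_q$ be
disjoint. There is $0<c_0<1$ such that, for every $j\ge1$, a chi-square
variable with $j$ degrees of freedom exceeds $j+\sqrt j$ with probability at
least $c_0$. Put $i=[\ln\nu/(2|\ln c_0|)]$, and split $A_q$ into $i$ parts of
size at least $n/(2i)$. This shows that
$$
\Pb\big(B_q\ge\sqrt{ni/2}\big)\ge c_0^{\,i}\ge\nu^{-1/2}.
$$
Take $G=20\sqrt{ni/2}$. The $B_q$ are independent, and
$\Pb(|B_1|>G/100)\le100/i$. So $\Pb(\Omega)\ge1/2$ and $G\le\rho n$ for large
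$\nu$. By \eqref{low3}, $\Psi_n^*\ge c\ln\nu/\rho$.

Next put $k=\ln(\nu-1)/(2\ln(6n))$. If $k$ is less than a large constant, the
bound just proved suffices. Otherwise take the sets \eqref{comb} and the noise
$Q_b$ with $b=n/(2k)$. Lemma~\ref{L:align} applies with $\nu-1$ in place of
$\nu$, with $a=b^{1/4}$, and with $G=\sqrt{nk^3/2}\le\rho n$. Now \eqref{low3}
gives $\Psi_n^*\ge ck^3/\rho$. \qed

\subsection{Proof of Theorem \ref{T3}}

Under the assumption of (ii), condition \eqref{tail} holds with the given
$\alpha$. We use \eqref{upper} with $\ve=c\rho$ and $\Delta=\Delta_2\le Cp^2$.
Both $\Lambda$ and $p^2$ are at most $C\ell_\nu^{\,2+2/(\alpha-2)}$. This gives
the upper bound in (ii).

For the lower bounds we use \eqref{low1} with $k=\ell_\nu/20$, $G=k^2a^2$ and
$n=[G/(2400\rho)]$.

In (i), fix $a>0$ such that $\Pi$ charges $[a,2a]$ or $[-2a,-a]$. Then
$n\asymp k^2$, so \eqref{mass} holds for large $\nu$.

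In (ii), take $a=(\delta k)^{1/(\alpha-2)}$ with a small $\delta>0$. For large
$k$, one of the two intervals $\pm[a,a\sqrt k/10]$ has $\Pi$-measure at least
$ca^{-\alpha}$. Since $na^{-\alpha}\ge ck/\delta$, condition \eqref{mass} holds
if $\delta$ is small enough.

In both cases $n\le Ck^3$ and $G\asymp n\to\infty$. So the other conditions of
Lemma~\ref{L:align} hold for large $\nu$, and $\Psi_n\ge G/100$. \qed

\subsection{Proofs of Proposition \ref{P1} and Corollary \ref{C1}}

Replacing $\sigma=1$ by $\wh\sigma_n$ changes $nJ_n(\gamma)$ by at most
$3\mu|\wh\sigma_n-1|$. Adding this quantity to $Z$ in the derivation of
\eqref{upper} proves (i).

In each of the two examples in the proof of Theorem~\ref{T1}, the elements of
$\Gamma$ are permutations of one another. A symmetric penalty is therefore
constant on $\Gamma$, and the proof applies without change. If
$\rho\le1/\ln\nu$, then $\Theta>C_1\ell_\nu^{\,3}$ for large $\nu$. In this case
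the second example is used, and there $\cJ\subset\{1,\dots,n\}$. This proves
(ii).

The quantity $\Psi_n^*$ is non-decreasing in $\nu$. So sufficiency in
Corollary~\ref{C1} follows from Theorem~\ref{T2} with $\nu=\max(\nu_n,\nu_0)$.
Conversely, suppose that $\ln\nu_n\ge n^\delta$ along a subsequence, for some
$0<\delta\le1/4$. Theorem~\ref{T2} with $\nu=[\exp(n^\delta)]$ gives
$\Psi_n^*(\nu_n,\rho_n)\ge cn^\delta$ along this subsequence. \qed

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section{Appendix}
\setcounter{equation}{0}
\setcounter{theorem}{0}

Throughout the Appendix $Q\in\cQ$ and $\nu\ge4$. We write $\|\cdot\|_q$ for the
norm in $L_q(\Pb)$ and $|f|_q$ for the norm in $L_q[0,n]$. The number $p$ is
even, $p\ge4$ and $e^p\ge4\nu$. So, for any family of at most $4\nu$ random
variables,
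\begin{equation}\label{max}
\big\|\max_i|Z_i|\big\|_p\le e\max_i\|Z_i\|_p .
\end{equation}

\subsection{Moments of stochastic integrals}

For a level $a\ge1$ we write $\xi=\xi^-+\xi^+$. Here $\xi^+$ is the compensated
sum of the jumps exceeding $a$ in absolute value. The processes $\xi^-$ and
$\xi^+$ are independent and centred. We define $I^\pm$ and $\zeta_j^\pm$
accordingly, and put $L=\ln(ea)$. Since $L^ie^{-L}\le(i/e)^i$, we have
\begin{equation}\label{aL}
a^{-1}L^i\le i^i,\qquad i\ge1 .
\end{equation}

\begin{lemma}\label{L:cum}
Let $Z$ be centred, with finite $p$th moment and cumulants $\kappa_i$. If
$|\kappa_i|\le p\,(iD/p)^i$ for $2\le i\le p$, then $\|Z\|_p\le9D$. In
particular, if $|\kappa_i|\le v^2b^{i-2}$ for these $i$, then
$\|Z\|_p\le9(\sqrt p\,v+pb)$.
\end{lemma}

\begin{proof}
The number $\E Z^p/p!$ is the coefficient of $u^p$ in
$\exp(\sum_{i=2}^p\kappa_iu^i/i!)$. Hence, for every $u>0$,
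$$
\E Z^p\le p!\,u^{-p}\exp\Big(\sum_{i=2}^p|\kappa_i|u^i/i!\Big).
$$
For $u=p/(2eD)$ the sum is at most $p\sum_{i\ge2}2^{-i}=p/2$. Thus
$\|Z\|_p\le2e^{3/2}D\le9D$. For the last assertion take $D=\sqrt p\,v+pb$.
\end{proof}

\begin{lemma}\label{L:int}
For every bounded non-random $f$,
\begin{align}
\|I^-(f)\|_p&\le C\big(\sqrt p\,|f|_2+pa\,|f|_\infty\big),\label{int1}\\
\|I^-(f)\|_p&\le C\Big(\sqrt p\,|f|_2+\frac{pa}{L}\,a^{-2/p}|f|_p\Big).\label{int2}
\end{align}
\end{lemma}

\begin{proof}
The cumulants of $I^-(f)$ satisfy $\kappa_2\le|f|_2^2$ and
$$
|\kappa_i|\le\Pi(|y|^i\Chi_{\{|y|\le a\}})\,|f|_i^i,\qquad i\ge3 .
$$
The first factor is at most $a^{i-2}$, so Lemma~\ref{L:cum} gives \eqref{int1}.

This factor is also at most $\varkappa a^{i-3}$. Put $b=a^{-2/p}|f|_p$ and
$D=\sqrt p\,|f|_2+pab/L$. Separating the set where $|f|\le b$, we get
$|f|_i^i\le b^{i-2}|f|_2^2+a^2b^i$ for $i\le p$. Therefore, for $3\le i\le p$,
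$$
|\kappa_i|\le\frac{\varkappa}{a}\Big((ab)^{i-2}|f|_2^2+(ab)^i\Big)
\le\frac{2\varkappa p}{a}\Big(\frac{DL}{p}\Big)^i
\le p\Big(\frac{2\varkappa iD}{p}\Big)^i,
$$
where the last step uses \eqref{aL}. Since $\kappa_2\le D^2/p$,
Lemma~\ref{L:cum} gives \eqref{int2}.
\end{proof}

\subsection{Quadratic forms in the noise}

\begin{lemma}\label{L:quad}
Suppose that, for some $\alpha\ge4$ and $\varkappa_\alpha<\infty$,
\begin{equation}\label{tail}
\Pi(y^4\Chi_{\{|y|>a\}})\le\varkappa_\alpha\,a^{4-\alpha}
\qquad\text{for all }a\ge1 .
\end{equation}
Put $\Lambda_0=m^{2+2/(\alpha-2)}$ and $\Lambda=p+\Lambda_0$. Let $\mathcal X$
be a set of at most $2\nu$ sequences with $|x_j|\le1$ and $\#(x)\le n$. Then
there is a random variable $W\ge0$ with $\|W\|_2\le C$ such that
$$
|B(x)|\le W\big(\sqrt\Lambda\,|x|+\Lambda\big),\qquad x\in\mathcal X .
$$
The constant depends only on $\varkappa$, $\alpha$ and $\varkappa_\alpha$.
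\end{lemma}

For $\alpha=4$, condition \eqref{tail} holds on all of $\cQ$ with
$\varkappa_4=\varkappa$.

\begin{proof}
We truncate at the level
$$
a=m^{1/(\alpha-2)}\max(1,n/\Lambda_0)^{1/4},
$$
and put $h=ma$. A direct computation shows that
\begin{equation}\label{par}
h^2=\max\big(\Lambda_0,\sqrt{n\Lambda_0}\big),\qquad m\le a^{\alpha-2},\qquad
n\le m^2a^4,\qquad n\le ma^\alpha .
\end{equation}
Hence $\sqrt{n+p}\le nm\le a^{3\alpha-2}$, and so $p/L\le Cm$. Since
$L\le C\sqrt a$ and $p\ge4$, we get
\begin{equation}\label{par2}
pa/L\le Ch,\qquad p\le Cha^{-2/p},\qquad pa+pa^2/L\le Ch^2 .
\end{equation}

Fix $x\ne0$ and put $\beta=|x|/\sqrt n\le1$. By \eqref{par},
$h^2\beta\le\Lambda_0+\sqrt{\Lambda_0}\,|x|$. So it suffices to prove the
lemma with
$$
R(x)=\sqrt p\,|x|+p+h^2\beta
$$
in place of $\sqrt\Lambda|x|+\Lambda$. Consider the kernel
$\cK(t,s)=n^{-1}\sum_jx_j\phi_j(t)\phi_j(s)$. We have
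$\sum_j|x_j|\le n\beta$, so $|\cK|\le2\beta$. By orthogonality,
$|\cK(t,\cdot)|_2^2\le2\beta^2$. Therefore
\begin{equation}\label{ker}
|\cK(t,\cdot)|_q\le2\beta,\qquad2\le q\le\infty .
\end{equation}

\emph{Step 1: small jumps.}
Let $[\xi^-]$ be the quadratic variation of $\xi^-$. Put $V=[\xi^-]_n/n$ and
$U(x)=\sum_jx_j((\zeta_j^-)^2-V)$. We show that
\begin{equation}\label{U}
\|U(x)\|_p\le CR(x).
\end{equation}
By the It\^o formula, $U(x)=U_1+U_2$ with
$$
U_1=2\int_0^n\!\!\int_0^{t-}\cK(t,s)\,\dd\xi^-_s\,\dd\xi^-_t,\qquad
U_2=\int_0^n\Phi(t)\,\dd[\xi^-]_t,
$$
where $\Phi(t)=n^{-1}\sum_{l\ge1}(x_{2l}-x_{2l+1})\cos(4\pi lt)$.

The function $\Phi$ has integral zero, and $|\Phi|_2\le\beta$,
$|\Phi|_\infty\le\beta$. So $U_2$ is centred, and its cumulant of order
$i\ge2$ is at most $\varkappa a^{-4}(a^2\beta)^i$ in absolute value. By
\eqref{aL}, Lemma~\ref{L:cum} and \eqref{par2},
$$
\|U_2\|_p\le Cpa^2\beta/L\le Ch^2\beta .
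$$

Next we decouple $U_1$ in the standard way (see \cite{PG}). Let
$\widetilde\xi^-$ be an independent copy of $\xi^-$, and put
$g(t)=I^-(\cK(t,\cdot))$. Then
\begin{equation}\label{dec}
\|U_1\|_p\le4\,\Big\|\int_0^ng\,\dd\widetilde\xi^-\Big\|_p .
\end{equation}
For completeness we give the argument. Divide $[0,n]$ into equal intervals.
The integral of $\cK$ over all pairs of distinct intervals tends to $U_1$ in
$L_2(\Pb)$ as the partition is refined. It equals four times the average of
the integrals over $F\times F^c$, where $F$ runs over all unions of these
intervals. For fixed $F$, we may replace $\xi^-$ on $F^c$ by
$\widetilde\xi^-$. The resulting integral is a conditional expectation of
$\int g\,\dd\widetilde\xi^-$. Jensen's inequality and Fatou's lemma now give
\eqref{dec}.

Applying \eqref{int2} conditionally on $\xi^-$, we obtain
$$
\|U_1\|_p\le C\sqrt p\,\big\||g|_2\big\|_p+Cha^{-2/p}\big\||g|_p\big\|_p .
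$$
By \eqref{int2}, \eqref{ker} and \eqref{par2},
$\|g(t)\|_p\le Cha^{-2/p}\beta$ for each $t$. By Fubini's theorem, the second
term above is at most
$$
C(n/a^4)^{1/p}h^2\beta\le Cm^{2/p}h^2\beta\le Ch^2\beta .
$$

For the first term we use
$$
|g|_2^2=\sum_jx_j^2(\zeta^-_j)^2=|x|^2V+U(x^2).
$$
We have $\E V\le1$, and the cumulant of $V$ of order $i\ge2$ is at most
$(\varkappa/n)(a^2/n)^{i-2}$. So $\|V\|_p\le C(1+pa^2/n)$ by Lemma~\ref{L:cum}.
Let $u^*<\infty$ be the supremum of $\|U(x')\|_p$ over all $x'$ with
$|x'_j|\le|x_j|$. The sequence $x^2$ is one of these, and so
$$
\sqrt p\,\big\||g|_2\big\|_p\le C\big(\sqrt p\,|x|+pa\beta\big)+\sqrt{pu^*}.
$$
The same estimates hold for every such $x'$. Using \eqref{par2}, we conclude
that
$$
u^*\le C\big(\sqrt p\,|x|+h^2\beta+\sqrt{pu^*}\big),
$$
which implies \eqref{U}.

\emph{Step 2: large jumps.}
We have
$$
B(x)=U(x)+(V-1)\sum_jx_j+2\sum_jx_j\zeta_j^-\zeta_j^++\sum_jx_j(\zeta_j^+)^2 .
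$$
By \eqref{U} and \eqref{max}, the variable $\max_{\mathcal X}|U(x)|/R(x)$ has
$L_2$-norm at most $C$. We bound the other three terms in the same sense.

By \eqref{tail} and \eqref{par},
\begin{equation}\label{big}
n\,\Pi(|y|^i\Chi_{\{|y|>a\}})\le Cma^i,\qquad1\le i\le4 .
\end{equation}
In particular, $n(1-\E V)\le Ch^2$. So the second term is at most
$\sqrt n\,|V-\E V|\,|x|+Ch^2\beta$ in absolute value, and
$n\operatorname{Var}V\le\varkappa$.

Let
$$
H=\sum_{t\le n}|\Delta\xi^+_t|+n\,\Pi(|y|\Chi_{\{|y|>a\}}).
$$
This variable dominates the total variation of $\xi^+$ on $[0,n]$. Its first
four cumulants are bounded by \eqref{big}, which gives $\|H\|_4\le Ch$. By
\eqref{ker}, the fourth term is at most $2\beta H^2=2(H/h)^2h^2\beta$ in
absolute value.

The third term equals $2I^-(g^+)$, where $g^+(t)=I^+(\cK(t,\cdot))$. By
\eqref{ker} and Minkowski's inequality, $|g^+|_2$ and $|g^+|_p$ are at most
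$2\beta H$. Applying \eqref{int2} conditionally on $\xi^+$, and then
\eqref{max}, we obtain
$$
|I^-(g^+)|\le W'\,(H/h)\,h^2\beta\quad\text{for all }x\in\mathcal X,
\qquad\|W'\|_p\le C .
$$
Finally, $\|W'H/h\|_2\le\|W'\|_4\|H/h\|_4\le C$. Adding the four bounds
completes the proof.
\end{proof}

\subsection{Linear forms with a common factor}

\begin{lemma}\label{L:lin}
Let $0<\ve\le1/4$ and $r_0>0$, and let $d$ satisfy \eqref{d}. Let $\mathcal V$
be a set of at most $2\nu$ sequences with finite supports. Let $\Delta$ be any
of the quantities
\begin{equation}\label{Delta}
\Delta_1=\sqrt\nu,\qquad
\Delta_2=p+\frac{p^2}{\ve^2}\min\Big(1,\frac{r_0}n\Big),\qquad
\Delta_3=p^{8/3}+\frac{p}{\ve^2|\ln\ve|}.
\end{equation}
Then there is a random variable $Z\ge0$ with $\E Z\le C(\ve r_0+\Delta/\ve)$
such that
$$
|\langle dv,\zeta\rangle|\le C\ve|v|^2+Z,\qquad v\in\mathcal V .
$$
\end{lemma}

\begin{proof}
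We keep only the finitely many coordinates used by $\mathcal V$, and assume
that $0\notin\mathcal V$. Put $\psi(t)=(d_j\phi_j(t)/\sqrt n)_j$ and
$f_v(t)=\langle v,\psi(t)\rangle$. Then $\langle dv,\zeta\rangle=I(f_v)$, and
$$
\int_0^n\psi\psi^\top\dd t=\operatorname{diag}(d_j^2),\qquad
|\psi(t)|^2\le4\min(1,r_0/n),\qquad|f_v|_2\le|v| .
$$

\emph{The bound with $\Delta_1$.}
We have
$$
\E I^4(f_v)\le3|f_v|_2^4+\varkappa|f_v|_4^4\le(3+4\varkappa)|v|^4 .
$$
So $W=\max_v|I(f_v)|/|v|$ satisfies $\E W^2\le C\sqrt\nu$. Take $Z=W^2/\ve$.

\emph{The bound with $\Delta_2$.}
From now on we truncate at $a=1/\ve$. By the Cauchy--Schwarz inequality,
$$
|I^+(f_v)|\le\ve|v|^2+\ve^{-1}\sum_jd_j^2(\zeta_j^+)^2 .
$$
The last term does not depend on $v$. Since
$\E(\zeta_j^+)^2\le\varkappa\ve^2$, its mean is at most $2\varkappa\ve r_0$.
So only $I^-(f_v)$ remains to be bounded. By \eqref{int1},
$\|I^-(f_v)\|_p\le C|v|\sqrt{\Delta_2}$. Hence, by \eqref{max},
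\begin{equation}\label{crude}
|I^-(f_v)|\le\ve|v|^2+W^2\Delta_2/\ve\quad\text{for all }v\in\mathcal V,
\qquad\|W\|_p\le C .
\end{equation}

\emph{The bound with $\Delta_3$.}
If $p\ge\ve^{-3}$, then $\Delta_2\le2p^{8/3}$, and there is nothing more to
prove. Otherwise $\Delta_2\le2\ve^{-8}$. If, in addition, $r_0\ge\ve^{-10}$,
then $\Delta_2/\ve\le2\ve r_0$. So we may assume that
$$
\Delta_2\le2\ve^{-8},\qquad r_0<\ve^{-10}.
$$
The function $\varpi(y)=y^2/\ln(e+y^2)$ increases with $|y|$. The number
$\varpi^*=\varpi(1/\ve)$ satisfies
$$
1\le\frac1{3\ve^2|\ln\ve|}\le\varpi^*\le\frac1{\ve^2|\ln\ve|}.
$$
Consider the non-negative definite random matrix
$$
\mathbf A=\sum_{t\le n}\varpi(\Delta\xi_t^-)\,\psi(t)\psi(t)^\top .
$$

First we bound its operator norm. By \cite[Lemma 3.4]{Tr}, independent bounded
symmetric random matrices $X_i$ satisfy
$$
\E\tr\exp\Big(\sum_iX_i\Big)\le\tr\exp\Big(\sum_i\ln\E e^{X_i}\Big).
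$$
We apply this conditionally on the number of jumps and then average over its
Poisson distribution. With $X(t,y)=s\,\varpi(y)\psi(t)\psi(t)^\top$ and $s>0$,
the result is
$$
\E\tr e^{s\mathbf A}\le\tr\exp\Big(\int_0^n\!\!\int_{|y|\le a}
\big(e^{X(t,y)}-\mathrm{Id}\big)\,\Pi(\dd y)\,\dd t\Big).
$$
Take $s=|\ln\ve|/(4\varpi^*)$. Then $\|X\|\le|\ln\ve|$, so
$e^X-\mathrm{Id}\preceq X/\ve$. Moreover,
$s/\ve\le\frac34\ve\ln^2\ve\le1$ and $\Pi(\varpi)\le1$. The double integral is
therefore dominated by $\operatorname{diag}(d_j^2)$. By the monotonicity of the
trace exponential,
$$
\E e^{s\|\mathbf A\|}-1\le\E\tr(e^{s\mathbf A}-\mathrm{Id})
\le\sum_j(e^{d_j^2}-1)\le4r_0 .
$$
Markov's inequality shows that the event $\Omega'=\{\|\mathbf A\|>112\varpi^*\}$
has probability at most $(1+4r_0)\ve^{28}\le5\ve^{18}$. On $\Omega'$ we use
\eqref{crude}. Its contribution to $\E Z$ is at most
$2\ve^{-9}\|W\|_4^2\,\Pb(\Omega')^{1/2}\le C$.

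Outside $\Omega'$ we use an exponential inequality. For $l\ge1$ and real $x$,
$$
e^{x-x^2/l}-1-x\le e^lx^2 .
$$
Indeed, for $x\le1$ the left side is at most $e^x-1-x\le x^2$, and for $x>1$ it
is at most $e^{l/4}$. Take $x=uyf_v(t)$ and $l=\ln(e+y^2)$. The exponential
formula for Poisson measures gives, for every real $u$,
$$
\E\exp\big(uI^-(f_v)-u^2v^\top\mathbf Av\big)
\le\exp\big((e+\varkappa)u^2|v|^2\big).
$$
Put $u=\ve/\varpi^*$ and
$$
Z'=\max_{v\in\mathcal V}
\Big(|I^-(f_v)|-u\,v^\top\mathbf Av-(e+\varkappa)u|v|^2\Big)_+ .
$$
Applying the last inequality with $u$ and $-u$, we get $\E e^{uZ'}\le1+4\nu$.
Hence $\E Z'\le Cp\varpi^*/\ve\le C\Delta_3/\ve$. Outside $\Omega'$ we have
$u\,v^\top\mathbf Av\le112\ve|v|^2$, so $|I^-(f_v)|\le C\ve|v|^2+Z'$ there.
This completes the proof.
\end{proof}

\subsection{Alignment of the jumps}

\begin{lemma}\label{L:align}
There is a constant $C_0\ge1$ with the following property. Let $k\ge100$,
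$a>0$ and $G=k^2a^2$. Suppose that $(6n)^{2k}\le\nu$, $G\ge C_0\sqrt n$, and
\begin{equation}\label{mass}
n\,\Pi\big([a,a\sqrt k/10]\big)\ge k\qquad\text{or}\qquad
n\,\Pi\big([-a\sqrt k/10,-a]\big)\ge k .
\end{equation}
Then $B_q=B(\Chi_{A_q})$, with $A_q$ defined in \eqref{comb}, satisfy
$$
\Pb\Big(\max_{q\le\nu}B_q\ge G/20,\ \ |B_1|\le G/100\Big)\ge1/2 .
$$
\end{lemma}

\begin{proof}
For bounded $f$ and $g$,
$$
\operatorname{Cov}\big(I^2(f),I^2(g)\big)
=2\sigma^2\Big(\int_0^nfg\,\dd t\Big)^2+\Pi(y^4)\int_0^nf^2g^2\,\dd t .
$$
So, for any set $A$ of $n$ indices,
\begin{equation}\label{var}
\operatorname{Var}\sum_{j\in A}\zeta_j^2\le(2+4\varkappa)n .
\end{equation}
The same bound holds for an independent L\'evy component of $\xi$.

Changing the sign of $\xi$ if necessary, we assume the first condition in
\eqref{mass}. Choose a measure $\Pi'\le\Pi$ of mass $k/n$ concentrated on
$[a,a\sqrt k/10]$. Then $n\Pi'(y^2)\le G/100$. Write $\xi=\xi'+\xi''$ with
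independent centred terms, where $\xi'$ is a compensated compound Poisson
process with the jump measure $\Pi'$. Let $T_1,\dots,T_M$ be its jump times in
$[0,n]$. The number $M$ is Poisson with mean $k$, so
$$
\Pb(k/2\le M\le2k)\ge1-4/k\ge0.96 .
$$

Suppose that this event occurs. By Dirichlet's theorem \cite[\S11.12]{HW},
there is an integer $1\le q\le(6n)^M\le\nu$ such that every $qT_i$ lies within
$1/(6n)$ of an integer. Take the least such $q$; it depends only on $\xi'$.
Then $\cos(2\pi lqT_i)\ge1/2$ for all $l\le n$ and $i\le M$. The compensator
does not affect the coefficients with $j\ge2$. Hence
$\zeta_j'\ge Ma/\sqrt{2n}$ for $j\in A_q$, and
$$
F:=\sum_{j\in A_q}(\zeta_j')^2\ge M^2a^2/2\ge G/8 .
$$

Conditionally on $\xi'$, the variable $B_q$ has mean
$F-n\Pi'(y^2)\ge F-G/100$. By \eqref{var}, its conditional variance is at most
$C(F+n)$. By Chebyshev's inequality,
$$
B_q\ge F/2-G/100\ge G/20
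$$
except with conditional probability at most $C(1/G+n/G^2)$. Finally,
\eqref{var} gives $\Pb(|B_1|>G/100)\le Cn/G^2$. The assertion follows if $C_0$
is large enough.
\end{proof}

\end{document}
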